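# A Gap Theorem for Causal Graph Discovery with Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, a deterministic designer needs $\lceil\log n\rceil$ experiments to discover a causal graph on $n$ variables. Hu, Li and Vetta [1] showed that a randomized designer needs $\Theta(\log\log n)$. We show that both barriers depend on complete ignorance of the causal order. Suppose that, for some fixed $k$, the designer can rule out just one of the $k!$ orders of every $k$ mutually adjacent variables. Then a deterministic design recovers the graph using $(1+o(1))\log\log\log n$ experiments. On disjoint unions of cliques, the graphs behind the earlier lower bounds, $(k-1)\log^* n+O(k\log k)$ experiments suffice.

We then show that these rates are optimal, even for randomized designs. A gap theorem follows. Background knowledge that is inherited by subsets of the variables either leaves both classical bounds unchanged, or lets a deterministic designer beat the randomized bound exponentially.

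## 1 Introduction

Let the causal relations among $n$ variables form a directed acyclic graph $G$. Observational data determine $G$ only up to Markov equivalence, and the remaining edge directions must be found by experiment. An experiment intervenes on a set $S$ of variables and reveals the direction of each edge with exactly one end in $S$.

Eberhardt, Glymour and Scheines [2] showed that about $\log n$ experiments are sufficient and, in the worst case, necessary. Hauser and Bühlmann [3], proving a conjecture of Eberhardt [4], refined this to $\lceil\log\omega\rceil$, where $\omega$ is the size of the largest clique left undirected by the observational data. Hu, Li and Vetta [1] then found that randomization reduces the worst case to $\Theta(\log\log n)$. Later work has studied experiments of bounded size [5, 6].

These lower bounds allow the adversary to order a large clique however it likes. A scientist usually knows something about the order. Such knowledge is most often modelled by prescribing the directions of some edges [7], or by supplying a predicted graph [8]. Much knowledge has neither form, as the following examples show.

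- A provisional ordering of the variables is available, and no $k$ variables act in exactly the reverse of that ordering.
- Compared with a reference graph, each variable has at most $r$ unexpected causes.
- The causal order ranks the variables by an unknown linear function of $d$ known features.

Each of these may leave the direction of every single edge open. The first two may also leave exponentially many candidate graphs. We know of no earlier bound for them that improves on the bounds without knowledge. This paper asks how much one must know before the classical lower bounds fail.

### 1.1 Our Results

We let background knowledge be an arbitrary family $\mathcal H$ of candidate graphs. We call it *$k$-restrictive* if, on every clique of $k$ variables, at least one order occurs in no candidate. The excluded orders of different cliques need not be related. All three examples are restrictive: the second with $k=r+2$, and the third with $k=O(d)$, since it allows at most $k^{2d}$ orders on $k$ variables.

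Our first result, proved in Section 3, is that this weak condition is enough. For fixed $k$, a deterministic design finds $G$ with $(1+o(1))\log\log\log n$ experiments, and with $O(\log^* n)$ experiments on unions of cliques. Our second result, proved in Section 4, gives matching lower bounds for randomized designs. The table shows the worst-case costs as $n\to\infty$.

| Knowledge | Deterministic | Randomized |
|---|---|---|
| None | $\lceil\log n\rceil$ [2, 3] | $\Theta(\log\log n)$ [1] |
| $k$-restrictive, any graph ($k\ge3$) | $(1+o(1))\log\log\log n$ | $(1+o(1))\log\log\log n$ |
| $k$-restrictive, cliques ($k\ge18$) | $\Theta(k\log^* n)$ | $\Theta(k\log^* n)$ |

In Section 5 we deduce the gap theorem. It says, for example, that no hereditary form of knowledge has deterministic cost $\Theta(\sqrt{\log n})$, or randomized cost $\Theta(\sqrt{\log\log n})$.

The main idea concerns an adversary who keeps a large clique undirected for one more experiment. We show that such an adversary must be free to place one more variable of a tuple as it pleases. After $k-1$ experiments it would have to control the order of $k$ variables, which the knowledge forbids. The proof uses a theorem of Alon, Hanneke, Holzman and Moran [9] on partial concept classes. On a clique, our condition says that the candidate orders have VC-dimension less than $k$ in the sense of Raz [10].

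## 2 Background

As in [1], we assume faithfulness and causal sufficiency, experiments may have any size, and their outcomes are exact. We count experiments and make no claim about running time. Logarithms are to base two. We write $\log^{(i)}$ for the $i$-fold logarithm and $\log^* n$ for the least $i$ with $\log^{(i)}n\le1$.

### 2.1 The Essential Graph

A *$v$-structure* is a pair of arcs $u\to v\leftarrow w$ with $u$ and $w$ non-adjacent. An orientation is *moral* if it is acyclic and has no $v$-structure. In a moral orientation the parents of each vertex form a clique.

Observational data give the essential graph of $G$. Its undirected part $\mathcal U$ is chordal, and the graphs Markov equivalent to $G$ correspond to the moral orientations of $\mathcal U$ [11]. We therefore regard $G$ as an unknown moral orientation of a known chordal graph $\mathcal U$ on $n$ vertices.

We use two standard facts. A chordal graph has at most $n$ maximal cliques. It also has a clique whose removal leaves components of at most $n/2$ vertices each [12].

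### 2.2 Experimental Design

The two *sides* of an experiment are $S$ and its complement. We track progress with a partition of the vertices into *blocks*, which are initially the components of $\mathcal U$.

After an experiment, each block $C$ is refined as follows. For $v\in C$, let $P(v)$ be the set of parents of $v$ that lie in $C$ and on the opposite side from $v$. The experiment reveals this set. Group the vertices of $C$ by their side and by $P(v)$. The new blocks are the connected components of the groups.

**Lemma 2.1.** *The outcomes determine the direction of every edge between different blocks.*

*Proof.* Edges between the sides are revealed directly. So let $u$ and $v$ be adjacent vertices of an old block, on the same side, with some $w\in P(v)\setminus P(u)$. If $w$ is not adjacent to $u$, then $v\to u$, because $G$ has no $v$-structure. Otherwise we have observed $u\to w\to v$, and acyclicity gives $u\to v$. $\square$

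Thus $G$ is known once all blocks are singletons. We can work on all blocks simultaneously, by taking the union of the sets chosen for them. In particular, if every block has at most $2^\lambda$ vertices, then $\lambda$ experiments finish the job: number the vertices of each block in binary and use one experiment per digit.

The graph $G$ orders each clique $Q$ linearly. Following [1], a *run* of $Q$ is a maximal interval of this order lying on one side. The outcome determines the runs and their order, since it gives the number of predecessors that each vertex has on the opposite side. If $Q$ lies in an old block, then each new block meets at most one run of $Q$. Indeed, two runs on the same side are separated by a vertex that is a parent of the later run only.

### 2.3 Background Knowledge

An *instance* is a chordal graph $\mathcal U$ together with a family $\mathcal H$ of moral orientations that contains $G$. A design chooses experiments adaptively and must always output $G$. Its cost is the maximum, over $G\in\mathcal H$, of the expected number of experiments. The members of $\mathcal H$ consistent with the outcomes so far are the *survivors*.

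A clique $X$ is *$j$-free* in a family if every sequence of $j$ distinct vertices of $X$ occurs, in that relative order, in some member of the family. So $\mathcal H$ is $k$-restrictive exactly when no clique of size $k$ is $k$-free. This property passes to subfamilies and to induced subgraphs. At the other extreme, every clique is $1$-free in every nonempty family.

## 3 Experimental Design with Restrictive Knowledge

The design alternates between two steps. The first uses the knowledge to make the cliques within blocks small. The second turns small cliques into small blocks. Throughout, $\lambda\ge2$ is an integer such that every block has fewer than $2^\lambda$ vertices.

### 3.1 Shrinking Cliques by Exploiting Knowledge

Let $\mathcal P$ be a family of pairs $(A,B)$ of disjoint sets. Say that $\mathcal P$ *shatters* $Y$ if, for every $T\subseteq Y$, some pair has $T\subseteq B$ and $Y\setminus T\subseteq A$. The next lemma is the disambiguation theorem of [9]. We reproduce their argument to obtain explicit constants.

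**Lemma 3.1.** [9] *Suppose the ground set has fewer than $2^\lambda$ elements and $\mathcal P$ shatters no set of size $m$. Then there is a family $\mathcal Z$ of at most $2^{(m-1)\lambda^2}$ sets such that every $(A,B)\in\mathcal P$ has some $Z\in\mathcal Z$ with $B\subseteq Z$ and $A\cap Z=\emptyset$.*

*Proof.* For $\mathcal Q\subseteq\mathcal P$, let $s(\mathcal Q)$ count the sets that $\mathcal Q$ shatters, including the empty set. Then $s(\mathcal P)\le2^{(m-1)\lambda}$. For an element $x$, let $\mathcal Q^0_x$ consist of the pairs with $x\in A$, and $\mathcal Q^1_x$ of those with $x\in B$. Neither subfamily shatters a set containing $x$. If both shatter $Y$, then $\mathcal Q$ shatters both $Y$ and $Y\cup\{x\}$. Hence
$$s(\mathcal Q)\ge s(\mathcal Q^0_x)+s(\mathcal Q^1_x).$$

Given $(A,B)$, we build $Z$ by scanning the elements in a fixed order, starting with $\mathcal Q=\mathcal P$. Guess that $x\in Z$ if $s(\mathcal Q^1_x)\ge s(\mathcal Q^0_x)$, and that $x\notin Z$ otherwise. The guess is a *mistake* if it includes an element of $A$ or excludes an element of $B$. After a mistake, reverse the guess and replace $\mathcal Q$ by whichever of the two subfamilies contains $(A,B)$.

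Each mistake at least halves $s(\mathcal Q)$, and $s(\mathcal Q)\ge1$ throughout. So there are at most $(m-1)\lambda$ mistakes. Their positions determine $Z$, and can be chosen in at most $2^{(m-1)\lambda^2}$ ways. $\square$

We can now show that one experiment removes one degree of freedom.

**Lemma 3.2.** *Let $m>j\ge1$. Suppose no block contains a clique of size $m$ that is $(j+1)$-free among the survivors. Then there is an experiment after which, whatever the outcome, no block contains a clique of size $m'=2\lambda^2m$ that is $j$-free among the survivors.*

*Proof.* Consider one block, and a maximal clique $Q$ of it. A *window* is a triple $(L,X,R)$ of disjoint subsets of $Q$ such that

- $|X|=m'$, and
- $X$ is $j$-free among those current survivors whose order on $Q$ has $L$ as an initial segment and $R$ as a final segment.

Let $\mathcal P_1$ consist of the pairs $(L,X)$, and $\mathcal P_2$ of the pairs $(R,X)$, taken over all windows.

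We claim that neither family shatters a set $Y$ of size $m$. Suppose $\mathcal P_1$ does, and take any distinct $y_0,y_1,\dots,y_j\in Y$. Some window has $y_0\in L$ and $y_1,\dots,y_j\in X$. Hence some survivor begins with $L$ on $Q$ and puts $y_1,\dots,y_j$ in that order. This survivor puts $y_0$ before all of them. So $Y$ is $(j+1)$-free, a contradiction. For $\mathcal P_2$, argue in the same way with $y_j\in R$ and $y_0,\dots,y_{j-1}\in X$.

Let $\mathcal Z_1$ and $\mathcal Z_2$ be the families given by Lemma 3.1. Call a set *dangerous* if it has at least $m'$ vertices and equals $Z_1\cap Z_2$ for some $Z_1\in\mathcal Z_1$ and $Z_2\in\mathcal Z_2$. Every window then has a dangerous set $Z$ with
$$X\subseteq Z\subseteq Q\setminus(L\cup R).\tag{1}$$

Summing over the maximal cliques of the block, the number of dangerous sets is at most
$$2^{\lambda}\cdot2^{2(m-1)\lambda^2}<2^{m'-1}.$$
A uniformly random experiment leaves a given dangerous set on one side with probability at most $2^{1-m'}$. So there is an experiment in which every dangerous set meets both sides. Perform it.

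Suppose that a new block contains a clique $X$ of size $m'$ that is $j$-free among the new survivors. Extend $X$ to a maximal clique $Q$ of the old block. All new survivors have the same sequence of runs on $Q$, and $X$ lies in one run. Let $L$ be the union of the earlier runs and $R$ the union of the later ones. Then $(L,X,R)$ is a window. By (1), the run containing $X$ contains a dangerous set. This is impossible, because a run lies on one side. $\square$

**Corollary 3.3.** *If $\mathcal H$ is $k$-restrictive, with $k\ge2$, then $k-1$ experiments ensure that every clique within a block has fewer than $(2\lambda)^{2k-2}$ vertices.*

*Proof.* Apply Lemma 3.2 with $j=k-1,k-2,\dots,1$, starting from $m=k$. At the end no block has a $1$-free clique, and hence any clique, of size $k(2\lambda^2)^{k-1}$. Finally, $k\le2^{k-1}$. $\square$

### 3.2 Shrinking Blocks by Exploiting Chordality

If the blocks are cliques, we can now apply Corollary 3.3 again with a much smaller $\lambda$. In general, however, a block with small cliques may still be large. The following lemma deals with this and does not use $\mathcal H$. Like the search algorithm of [6], it starts from a recursive decomposition by clique separators.

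**Lemma 3.4.** *Suppose every clique within a block has at most $\omega$ vertices, where $\omega\ge\lambda$. Then $\lceil\log\log\lambda\rceil+5$ experiments ensure that every block has at most $\omega^2$ vertices.*

*Proof.* Consider one block, and work in the graph it induces. Remove a clique that leaves components of at most half the size, and give its vertices *rank* $1$. Repeat in each remaining component to assign rank $2$, and so on. All ranks lie in $\{1,\dots,\lambda\}$, and

(a) a connected set of vertices of equal rank has at most $\omega$ vertices;

(b) each vertex has at most $\omega\lambda\le\omega^2$ neighbours of smaller rank.

For (b), note that the neighbours of $v$ of a given smaller rank all lie in the clique removed, at that step, from the component containing $v$.

For a vertex set $C$ and an interval $J$ of ranks, let $C_J$ be the set of vertices of $C$ with rank in $J$. Call $J$ *good for $C$* if every component of $C_J$ has at most $\omega^2$ vertices. For each current block $C$, we maintain a partition of the ranks into at most $D$ good intervals. By (a) we may start with $D=\lambda$. We show that one experiment replaces $D$ by $4\sqrt D$.

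Merge consecutive intervals into at most $\lceil\sqrt D\rceil$ *layers*, each made of at most $\lceil\sqrt D\rceil$ intervals. For each layer $J$ and each component $K$ of $C_J$, pick a root in $K$. Intervene on the vertices whose distance from the root, measured in $K$, is odd. For each non-root $v\in K$, fix a neighbour $f(v)\in K$ that is one step closer to the root. The vertices $v$ and $f(v)$ lie on opposite sides. Call $v$ *forward* if the outcome is $f(v)\to v$.

Let $C'\subseteq C$ be a new block. First we claim that a layer $J$ is good for $C'$ if $C'_J$ has no forward vertex. Let $Y$ be a component of $C'_J$. It lies in one $K$ and on one side, so all its vertices have the same distance $i$ from the root. If $i=0$, then $|Y|=1$.

If $i\ge1$, then $f(Y)$ is a clique. To see this, suppose that two of its vertices are non-adjacent. Join them by a shortest path with interior in $Y$, and by a shortest path with interior at distance at most $i-2$ from the root. These paths form an induced cycle of length at least four, contradicting chordality. Now every $v\in Y$ is a parent of $f(v)$, and each vertex has fewer than $\omega$ parents. Hence $|Y|\le\omega^2$, proving the claim.

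If $C'$ has no forward vertex, then all layers are good for it. Otherwise let $J^*$ be the last layer in which $C'$ has a forward vertex $v$. The later layers are good by the claim. Since $f(v)\in P(v)$, the definition of blocks makes $f(v)$ a parent of every vertex of $C'$. By (b), the earlier layers together contain at most $\omega^2$ vertices of $C'$, so they too are good.

For $C'$ we therefore use the layers other than $J^*$, together with the old intervals inside $J^*$. This gives at most $2\lceil\sqrt D\rceil-1\le4\sqrt D$ good intervals.

Each experiment thus replaces $D/16$ by its square root. After $\lceil\log\log\lambda\rceil$ experiments we have $D\le32$. Five more experiments, one for each binary digit of the interval number, confine every block to a single good interval. Blocks are connected, so each now has at most $\omega^2$ vertices. $\square$

### 3.3 The Upper Bound

**Theorem 3.5.** *Let $\mathcal H$ be $k$-restrictive, with $k\ge2$. For large $n$, a deterministic design recovers $G$ using at most*
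$$\log\log\log n+O\big(\log^{(4)}n+k\log^* n+k\log k\big)$$
*experiments. If $\mathcal U$ is a disjoint union of cliques, then $(k-1)\log^* n+16k\log(16k)$ experiments suffice.*

*Proof.* A *phase* consists of Corollary 3.3 followed by Lemma 3.4 with $\omega=(2\lambda)^{2k-2}$. It uses at most $k+5+\log\log\lambda$ experiments and leaves blocks of at most $(2\lambda)^{4k-4}$ vertices. Hence successive phases may use
$$\lambda_0=\lceil\log(n+1)\rceil,\qquad\lambda_{i+1}=\lfloor8k\log\lambda_i\rfloor.$$

Put $r=\log^*\lambda_0\le\log^* n$. Induction gives
$$\lambda_i\le16k\cdot\max\{\log(16k),\ \log^{(i)}\lambda_0\}\qquad(0\le i\le r).\tag{2}$$
So, after $r$ phases, $\lambda_r\le16k\log(16k)$ further experiments make all blocks singletons.

The first phase costs $\log\log\log n+O(k)$. By (2), the phase with parameter $\lambda_i$, for $1\le i<r$, costs at most $O(k)+\log(1+\log^{(i+1)}\lambda_0)$. These last terms start at $O(\log^{(4)}n)$ and decrease at least geometrically until they are bounded. Summing proves the first bound.

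If $\mathcal U$ is a union of cliques, then every block is a clique. Lemma 3.4 is not needed, and each phase costs $k-1$. $\square$

The design uses $\mathcal H$ only to choose its experiments. Every edge is oriented by Lemma 2.1, so false knowledge cannot produce a false answer. If the blocks fail to shrink on schedule, the knowledge has been refuted, and the designer can switch to the method of [1].

## 4 Matching Lower Bounds

To handle randomized designs, we draw $G$ from a distribution $\mu$. Say that a deterministic design *fails* if at least two orientations in the support of $\mu$ are consistent with its outcomes. Let $s_t(\mu)$ be the largest probability of not failing with $t$ experiments. By averaging over its coins, any design for a family containing the support of $\mu$ has cost at least
$$(t+1)(1-s_t(\mu)).\tag{3}$$

A small failure probability can be amplified.

**Lemma 4.1.** *Take $N$ disjoint copies of an instance, oriented independently according to $\mu$. Then $s_t(\mu^N)=s_t(\mu)^N$.*

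*Proof.* We show by induction that $s_t$ is multiplicative over independent instances. This holds for $s_0$, which is the indicator of a point mass. In general,
$$s_t(\mu)=\max_S\ \mathbb E\,s_{t-1}(\mu\mid\text{outcome of }S).$$
For a product distribution, the outcomes in different instances are independent, and the conditional distribution is again a product. So the expectation factorizes. Each factor depends on a separate part of $S$ and can be maximized separately. $\square$

The lemma is unaffected if the copies are joined by edges of fixed direction.

### 4.1 Cliques

We need a sparse hypergraph with no large independent set. Such hypergraphs go back to Erdős and Lovász [13]. A greedy construction is enough here.

**Lemma 4.2.** *Let $2\le r\le m$ and $M=2^{4m^2}$. On $M$ points there is a family of $m$-sets, called lines, such that two lines share at most one point and every set of $M/2^r$ points contains a line.*

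*Proof.* Put $b=M/2^r$ and $\pi=2^{-(r+1)m}$. Since $b\ge2m$, we have $\binom bm/\binom Mm\ge\pi$. We choose at most $2M/\pi$ lines, one at a time. An $m$-set is *admissible* if it shares at most one point with each line already chosen.

The chosen lines cover at most $m^2M/\pi$ pairs. So a random $m$-subset of any $b$-set is inadmissible with probability at most
$$\frac{m^2M}{\pi}\cdot\frac{m^2}{b^2}=\frac{m^4\,4^r\,2^{(r+1)m}}{M}\le\frac12.$$
By averaging, some admissible set lies in at least a $\pi/2$ fraction of the $b$-sets that do not yet contain a line. Choose it. Since $2^M(1-\pi/2)^{2M/\pi}<1$, no such $b$-set remains after $2M/\pi$ steps. $\square$

**Theorem 4.3.** *For $k\ge18$, there is a $k$-restrictive family on the $n$-clique for which every design costs at least $\frac{k}{24}(\log^* n-\log^* k-O(1))$.*

*Proof.* Let $r=\lfloor k/6\rfloor-1\ge k/12$. Put $n_0=r$ and $n_{i+1}=2^{4n_i^2}$. We define a family $\mathcal H_i$ of orders on $\{1,\dots,n_i\}$. The family $\mathcal H_0$ consists of the increasing order and the decreasing order.

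For $\mathcal H_{i+1}$, fix lines of size $n_i$ by Lemma 4.2. A member is given by three choices:

- sets $A_0\supset A_1\supset\dots\supset A_r$, where $A_0$ is the whole ground set and each set is half the size of the one before;
- a line $\ell\subseteq A_r$;
- a member of $\mathcal H_i$, transferred to $\ell$ by the increasing bijection.

It lists $\ell$ first, in the chosen order. It then lists the $r+1$ groups $A_r\setminus\ell,\ A_{r-1}\setminus A_r,\dots,A_0\setminus A_1$, each in increasing order.

*The family $\mathcal H_t$ is $k$-restrictive.* Fix a $k$-set $X$. Each member is built from nested sets $\ell_t\supset\dots\supset\ell_0$, where $\ell_t$ is the ground set and each subsequent set is a line of the one before. Consider the chain of distinct nonempty traces $X\cap\ell_i$.

Two points lie on at most one line at each step. So this chain is determined by two points of its smallest non-singleton trace, the size of that trace, and the singleton trace if there is one. Hence there are at most $k^4$ chains. Given the chain, the order on $X$ is determined by the member of $\mathcal H_0$ and by the group in which each vertex outside $\ell_0$ is listed. The number of orders on $X$ is therefore at most
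$$2k^4(r+1)^k\le2k^4(k/6)^k<(k/e)^k\le k!.$$

*No deterministic design always succeeds with $rt$ experiments.* For $j=1,\dots,r$, the adversary chooses $A_j$ to be a half of $A_{j-1}$ lying on one side of the $j$th experiment. All members with these choices agree on the edges not inside $A_j$, so they give the same outcomes. The adversary then picks a line in $A_r$ and continues inside it. After $rt$ experiments two members remain.

Thus the uniform distribution on $\mathcal H_t$ has $s_{rt}\le1-1/|\mathcal H_t|$. Place $|\mathcal H_t|$ independent copies consecutively in one clique, and put any unused vertices last, in a fixed order. A $k$-free clique would have to lie in one copy, so the family is still $k$-restrictive. By Lemma 4.1 and (3), its cost is at least $rt/2$.

The copies use at most $n_t\cdot n_t!\le n_{t+1}$ vertices. Since $16n_{i+1}^2\le2^{16n_i^2}$, we may take $t=\log^* n-\log^* k-O(1)$. $\square$

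### 4.2 General Graphs

On general graphs the triple logarithm is necessary, even under very strong knowledge.

**Theorem 4.4.** *There is a chordal graph on $n$ vertices, with a moral orientation $G_0$, for which the following holds. Let $\mathcal H$ consist of the moral orientations in which each vertex has at most one parent that is not its parent in $G_0$. Then $\mathcal H$ is $3$-restrictive, and every design costs at least $\log\log\log n-O(1)$.*

The family is $3$-restrictive because reversing a triangle of $G_0$ gives its first vertex two new parents. We now construct the graph and a distribution on $\mathcal H$.

**The graph.** Take a rooted tree in which every vertex $v$ carries a list $\sigma(v)$ of some of its ancestors. The root has the empty list. The list of a child of $v$ is a prefix of $\sigma(v)$, followed by $v$. The *type* of $v$ is $h(v)=|\sigma(v)|$, so its children can have types $1,\dots,h(v)+1$. Let $T(D,M)$ be the tree with $D$ levels in which each vertex above the last level has $M$ children of each possible type.

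Let $G_0$ have an arc to $v$ from every member of $\sigma(v)$. By induction each list is a clique. So $G_0$ is moral, and its underlying graph is chordal.

**The orientations.** Give each vertex a *pointer*, which is either null or names one of its children in the tree. The pointers partition the tree into downward paths, as follows. The root starts a path. A path started at $s$ follows the pointers for as long as the next vertex has type greater than $h(s)$. Every child of a path vertex that is not itself on the path starts a new path. On a path started at $s$, every list consists of $\sigma(s)$ followed by vertices of the path.

For each non-final vertex $z$ of a path, let $e(z)$ be the last neighbour of $z$ on that path. Form $G$ from $G_0$ by reversing all the arcs $z\to e(z)$.

**Lemma 4.5.** *For every choice of pointers, $G\in\mathcal H$.*

*Proof.* Each vertex gains at most one parent. Suppose that $y\in\sigma(z)$ lies on the path of $z$, and that $y\to z$ is not reversed. Then $e(y)$ comes after $z$, so $y$ precedes $z$ in the list of the next vertex on the path. Every later list on the path that contains $z$ therefore contains $y$. In particular, $y\in\sigma(e(z))$. The members of $\sigma(z)$ outside the path belong to every list on the path. Hence the parents of $z$ in $G$ form a clique.

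For acyclicity, order the paths from the top of the tree downwards. Within a path, put the final vertex first. Sort the other vertices by decreasing depth of $e(z)$, breaking ties by increasing depth of $z$. Reversed arcs respect this order by definition. The other arcs within a path respect it because $y\in\sigma(e(z))$ implies that $e(y)$ is at least as deep as $e(z)$. $\square$

Call a distribution of pointers *$q$-spread* if the pointers are independent, each is null with probability at least $1/2$, and each names any given child with probability at least $q$.

The next lemma shows that, after one experiment, the adversary can retain a tree whose depth is the square root of the original depth. Its case distinction is the familiar one from vertex Ramsey theory [14]: either some part of the graph has one colour, or every part supplies a vertex of the other colour.

**Lemma 4.6.** *Let $a\ge2$, let $M$ be even, and put $p=(qM/2)^a$. Suppose that $M'=pM/16$ is an integer and $M'\ge4a$. Suppose also that, under every $q$-spread distribution on $T(a,M')$, every design with $t$ experiments fails with probability at least $\varepsilon$. Then, under every $q$-spread distribution on $T(a^2,M)$, every design with $t+1$ experiments fails with probability at least $p\varepsilon/8$.*

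*Proof.* Colour the two sides of the first experiment red and blue. We will find a monochromatic copy of $T(a,M')$ about whose pointers this experiment reveals nothing.

*Step 1: two cases.* Let $c$ be a vertex with at least $a-1$ levels below it. Its *cell* consists of $c$ and the descendants reached from $c$ in at most $a-1$ steps, using only vertices of type greater than $h(c)$. Once the prefix $\sigma(c)$ is deleted from all lists, the cell is a copy of $T(a,M)$. Working upwards in a cell, call a vertex *solid* if it is blue and, unless it is on the last level of the cell, it has at least $M/2$ solid children of each type available in the cell.

Case 1: some vertex $c_0$ is solid in its own cell. Then $c_0$ is the root of a blue copy $T'$ of $T(a,M/2)$. Set $\rho(c)=c$ for $c\in T'$.

Case 2: no vertex is solid in its own cell. Let $c_0$ be the root of the whole tree. Let $\rho(c)$ be the first red vertex reached by following pointers from $c$ inside its cell, if there is one. (If $c$ is red, then $\rho(c)=c$.) A blue vertex that is not solid has more than $M/2$ non-solid children in the cell, and points to one of them with probability at least $qM/2$. Hence $\rho(c)$ exists with probability at least $p$.

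In both cases, the event $\rho(c)=x$ depends only on pointers above $x$.

*Step 2: selecting a copy.* The vertex $c_0$ is the *candidate* of stage $1$. Suppose $c$ is a candidate of stage $i<a$ and $\rho(c)$ exists. Its *successors*, which are candidates of stage $i+1$, are the children of $\rho(c)$ of types $h(c_0)+1,\dots,h(c)+1$. In Case 1 we use only children in $T'$. There are at least $M/2$ successors of each type. In Case 2 each stage descends at most $a$ levels, so all the required cells exist.

A candidate $c$ of stage $a$ is *live* if $\rho(c)$ exists and has a null pointer. A candidate $c$ of an earlier stage is *live* if

- $\rho(c)$ exists;
- $c$ has at least $M'$ live successors of each type, of which the first $M'$ in a fixed order are called *selected*; and
- the pointer of $\rho(c)$ is null or names a selected successor.

Each candidate is live with probability at least $p/4$. This is clear at stage $a$. For an earlier stage, condition on $\rho(c)$. The successors have disjoint subtrees, so they are live independently. By induction, the expected number of live successors of each type is at least $pM/8=2M'$. By a Chernoff bound, some type has fewer than $M'$ with probability at most $ae^{-M'/4}\le1/2$. Independently, the pointer of $\rho(c)$ is null with probability at least $1/2$.

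So, with probability at least $p/8$, the vertex $c_0$ is live and its parent in the tree, if any, has a null pointer. Assume this event. Let $c$ range over $c_0$, its selected successors, their selected successors, and so on. Let $W$ be the set of the corresponding vertices $\rho(c)$. This set is monochromatic. It induces a copy of the graph of $T(a,M')$, in which the list of $\rho(c)$ is $\sigma(c)$ with the prefix $\sigma(c_0)$ deleted.

*Step 3: the copy stays hidden.* Reveal to the designer the set $W$ and all pointers outside $W$. Changing the pointers of vertices in $W$ among null and the selected successors changes neither liveness nor selection. So these pointers remain independent, each conditioned only to take such a value. They form a $q$-spread distribution on the copy of $T(a,M')$.

It remains to compare the orientations. For each $c$ as above, call the tree path from $c$ to $\rho(c)$ a *segment*. Its vertices after $c$ have type greater than $h(c)$, so it lies within one path of the pointer partition. The vertex $c_0$ starts a path. Segments are joined into paths by exactly the rule that joins vertices in $T(a,M')$, since the relevant types are all shifted by $h(c_0)$. No other path depends on the pointers of $W$.

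A segment vertex $z\notin W$ is absent from the lists of the selected successors. So $e(z)$ lies in the same segment and is already fixed. A vertex $z\in W$ is adjacent to all or none of each later segment. So $e(z)$, when defined, lies in $W$ and is the vertex prescribed in $T(a,M')$.

Thus the pointers of $W$ affect only edges inside $W$, and they orient those edges exactly as in $T(a,M')$. The first experiment tests none of these edges. The remaining $t$ experiments amount to a design on $T(a,M')$, which fails with probability at least $\varepsilon$. $\square$

*Proof of Theorem 4.4.* Let $D_i=2^{2^i}$ and $D=D_t$. Starting from $\gamma_t=1/(2D)$, define, for $i=t,\dots,1$,
$$p_i=(\gamma_i/2)^{D_{i-1}},\qquad\gamma_{i-1}=\gamma_ip_i/16.$$
Then $\log(1/\gamma_{i-1})\le D_{i-1}^3\log(1/\gamma_i)$. Since $\prod_{i<t}D_i<D$, we have $\gamma_0\ge2^{-D^4}$.

Put $q=\gamma_0/(4D)$ and $M_i=\gamma_i/q$. Each $M_i$ is a power of two and is at least $4D$. Moreover $M_{i-1}=p_iM_i/16$, so Lemma 4.6 applies at every step.

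On $T(D,M_t)$, let each vertex independently point to each of its children with probability $q$, and be null otherwise. A vertex has at most $DM_t=1/(2q)$ children, so this distribution is $q$-spread. On $T(2,M_0)$, any $q$-spread distribution gives at least two orientations, so the design with no experiments always fails. Applying Lemma 4.6 $t$ times, every design with $t$ experiments on $T(D,M_t)$ fails with probability at least
$$\prod_{i=1}^t\frac{p_i}{8}\ \ge\ \gamma_0\ \ge\ 2^{-D^4}.$$

Take $t\,2^{D^4}$ independent copies. By Lemma 4.1 and (3), the cost is at least $(t+1)(1-e^{-t})\ge t$. Since $M_t=2/\gamma_0$, the number of vertices is at most
$$t\,2^{D^4}(DM_t)^D=2^{O(D^5)}.$$
After padding with isolated vertices, we may therefore take $t=\log\log\log n-O(1)$. $\square$

## 5 The Gap Theorem

A class of instances is *hereditary* if, whenever it contains $(\mathcal U,\mathcal H)$, it also contains the restriction of $\mathcal U$ and $\mathcal H$ to every subset of the variables. Its *deterministic cost* and *randomized cost* are the largest optimal costs among its instances with at most $n$ variables.

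**Theorem 5.1.** *For every hereditary class, exactly one of the following holds.*

1. *The deterministic cost is $\lceil\log n\rceil$ and the randomized cost is $\Theta(\log\log n)$.*
2. *Both costs are at most $(1+o(1))\log\log\log n$, and both are $O(\log^* n)$ on disjoint unions of cliques.*

*The first alternative holds if and only if, for every $n$, the class contains an $n$-clique on which all $n!$ orders are allowed. Neither bound in the second alternative can be improved.*

*Proof.* If there is a $k$ such that every instance is $k$-restrictive, then Theorem 3.5 gives the second alternative.

Otherwise, for every $n$, some instance has an $n$-free clique of size $n$. By heredity, the class contains that clique with all its orders. Its deterministic cost is $\lceil\log n\rceil$ [3], and no instance on $n$ variables costs more. The randomized upper bound is that of [1].

For the randomized lower bound, choose $m=\Theta(\log n/\log\log n)$ with $m\cdot m!\le n$. Take $m!$ consecutive groups of size $m$ in the clique, and order each group independently and uniformly. On one group, any design with $\lceil\log m\rceil-1$ experiments fails with probability at least $1/m!$. Lemma 4.1 and (3) give cost $\Omega(\log m)=\Omega(\log\log n)$.

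Finally, the $k$-restrictive instances form a hereditary class. So Theorems 4.3 and 4.4 show that both bounds in the second alternative are attained. $\square$
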